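\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[left=1.375in,right=1.375in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathbb W}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{\textbf{A short proof that the uniform distribution is least favorable for tests of concavity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beare showed that, among concave distribution functions on the unit interval, the uniform one gives the stochastically largest limit law for the scaled \(L^p\)-distance between the empirical distribution function and its least concave majorant. This note derives that theorem from Donsker's theorem, using one coupling and two supporting lines. The majorant operator is not differentiated, the distribution function is not decomposed into affine pieces, and the limit law is not computed. A refinement of the argument shows that the bound holds uniformly over the null hypothesis.
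\end{abstract}

\section{Introduction}

Let \(F\) be a continuous distribution function with \(F(0)=0\) and \(F(1)=1\), and let \(F_n\) be the empirical distribution function of \(n\) independent draws from \(F\). For \(p\in[1,\infty]\), the hypothesis that \(F\) is concave on \([0,1]\) can be tested by rejecting for large values of
\begin{equation}
S_{n,p}=\sqrt n\,\Vert\M F_n-F_n\Vert_p,
\end{equation}
where \(\M F_n\) is the least concave majorant (LCM) of \(F_n\). \citet[Theorem 1]{B2021} proved that the uniform distribution is least favorable: its weak limit for \(S_{n,p}\) first-order stochastically dominates the weak limit under every concave \(F\). The purpose of this note is to give a simpler, self-contained proof, for all concave \(F\) and all \(p\in[1,\infty]\).

The question goes back to \citet{KL2004,KL2008}. They settled the case \(p=\infty\) by applying \(F\) to the observations, and left open the case of finite \(p\). Beare's solution has three stages. First, the weak limit is identified, following \citet{F2019}, from the Hadamard directional derivative of \(\M\) \citep{BM2015,BF2017} and the Delta method of \citet{S1991}. Second, this limit is expressed through a series over the maximal affine pieces of \(F\), with an independent Wiener process for each piece. Third, another family of independent Wiener processes is constructed by packing rescaled pieces into \([0,1]\), and the resulting series is bounded.

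We bound the limit without identifying it. Its existence follows from the fact that adding a concave function cannot widen the gap between a function and its LCM. To bound that gap at a point, it is enough to exhibit one affine majorant, and a single coupling lets us write one down. A change of variables then gives the theorem. Thus the differentiability theorem, the Delta method, the series representation and the packing are all dispensed with.

Several ideas are borrowed. Rescaling a Wiener process, and controlling the rescaling by the arithmetic--geometric mean inequality with weights \(2/(p+2)\) and \(p/(p+2)\), are due to \citet{B2021}. Monotonicity in the drift is used by \citet[Lemma 3.1]{FS2021} for distances to convex cones in Hilbert space. Subtracting a tangent of \(F\) is, as we recall, also a step in the differentiability proofs cited above, and the compactness argument that accompanies it is familiar from \citet{D1966}. For \(p=\infty\) we reproduce the argument of \citet[Proposition 3.1]{KL2008}.

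We close this section with notation. Functions and norms are taken on \([0,1]\), and \(\W\) is a Wiener process. For bounded \(\theta\), we write \(\M\theta\) for the pointwise infimum of the concave majorants of \(\theta\), and \(\D\theta=\M\theta-\theta\). The concave function \(\M F_n\) attains its maximum of one at the right endpoint. It is therefore nondecreasing and stays concave when extended by the value one, so working on \([0,\infty)\) would give the same statistic. For bounded \(\theta,\eta\), bounded concave \(\varphi\), and \(a>0\),
\begin{equation}\label{basic}
\D(a\theta)=a\D\theta,\qquad
\Vert\D\theta-\D\eta\Vert_\infty\leq2\Vert\theta-\eta\Vert_\infty,\qquad
0\leq\D(\theta+\varphi)\leq\D\theta.
\end{equation}
The first relation is clear. The others hold because \(\M\eta+\Vert\theta-\eta\Vert_\infty\) is a concave majorant of \(\theta\), and \(\M\theta+\varphi\) is a concave majorant of \(\theta+\varphi\). Using the last relation in both directions shows that adding an affine function to \(\theta\) leaves \(\D\theta\) unchanged.

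\section{Results}

From now on \(F\) is concave. By \eqref{basic}, \(\D(\theta+tF)\) is nonincreasing in \(t\), so for continuous \(\theta\) we may define
\begin{equation}
L_F(\theta)=\lim_{t\to\infty}\Vert\D(\theta+tF)\Vert_p.
\end{equation}
As a limit of continuous functionals, \(L_F\) is measurable on \(C[0,1]\). If \(F\) is uniform then \(tF\) is affine, and \(L_F(\theta)=\Vert\D\theta\Vert_p\).

\begin{Lemma}\label{limit}
For every \(p\in[1,\infty]\), \(S_{n,p}\) converges in distribution to \(L_F(\W\circ F)\).
\end{Lemma}

For finite \(p\) we will evaluate \(L_F\) at a well-chosen copy of \(\W\circ F\). Let \(f\) be the right derivative of \(F\) on \((0,1)\), which is a nonincreasing density for \(F\). Define a mixture \(G\) of \(F\) and the uniform distribution, its density \(g\), and a weight \(w\) by
\begin{equation}
G(x)=\frac{2x+pF(x)}{p+2},\qquad g=\frac{2+pf}{p+2},\qquad w=\sqrt{f/g}.
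\end{equation}
Then \(G\) is an increasing bijection of \([0,1]\). The weight \(w\) is nonincreasing with \(w^2\leq(p+2)/p\leq3\), and we extend it to the endpoints by its limits. The arithmetic--geometric mean inequality gives \(f^{p/(p+2)}\leq g\), which is equivalent to
\begin{equation}\label{amgm}
w^p\leq g.
\end{equation}
Since \(w\) is bounded and monotone and \(\W\circ G\) is continuous, the Riemann--Stieltjes integral
\begin{equation}
\Z(x)=\int_0^xw\dd(\W\circ G),\qquad x\in[0,1],
\end{equation}
exists for every path of \(\W\).

\begin{Lemma}\label{copy}
The process \(\Z\) is continuous and has the same law as \(\W\circ F\).
\end{Lemma}

The reason for choosing this copy is the following pathwise comparison.

\begin{Proposition}\label{pointwise}
For every \(x\in(0,1)\),
\begin{equation}
\lim_{t\to\infty}\D(\Z+tF)(x)\leq w(x)\,(\D\W)(G(x)).
\end{equation}
\end{Proposition}

By \eqref{amgm}, the \(L^p\)-norm of the right-hand side is at most \(\Vert\D\W\Vert_p\). This yields the main result.

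\begin{Theorem}[\citealp{B2021}]\label{main}
For every concave \(F\) and every \(p\in[1,\infty]\), the weak limit of \(S_{n,p}\) exists and is first-order stochastically dominated by \(\Vert\D\W\Vert_p\), which is the weak limit when \(F\) is uniform.
\end{Theorem}

Theorem \ref{main} concerns one \(F\) at a time. It does not cover, for example, strictly concave distribution functions that approach the uniform one as \(n\) grows. Because the construction of \(\Z\) makes no reference to affine pieces, it handles such sequences too. We have not seen the following supplement stated for finite \(p\). It plays no part in the proof of Theorem \ref{main}.

\begin{Theorem}\label{uniform}
For every \(p\in[1,\infty]\) and every real \(c\),
\begin{equation}
\limsup_{n\to\infty}\,\sup_{F\text{ concave}}P_F(S_{n,p}\geq c)\leq P(\Vert\D\W\Vert_p\geq c).
\end{equation}
\end{Theorem}

\section{Proofs}

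\begin{proof}[Proof of Lemma \ref{limit}]
By the quantile transformation we may take \(F_n=U_n\circ F\), where \(U_n\) is the empirical distribution function of a uniform sample. By Donsker's theorem and Skorokhod's representation theorem \citep[Theorems 14.3 and 6.7]{B1999}, versions of the \(U_n\) and of \(\W\) can be chosen so that
\[
r_n=\sup_{u\in[0,1]}\big|\sqrt n\,(U_n(u)-u)-\W(u)+u\W(1)\big|\to0\quad\text{almost surely}.
\]
Put \(t_n=\sqrt n-\W(1)\). Then \(\sqrt nF_n\) is uniformly within \(r_n\) of \(\W\circ F+t_nF\), so \eqref{basic} gives
\begin{equation}\label{approx}
\big|S_{n,p}-\Vert\D(\W\circ F+t_nF)\Vert_p\big|\leq2r_n.
\end{equation}
Since \(t_n\to\infty\), the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{copy}]
Write \(\Y=\W\circ G\). For \(x<y\), integration by parts gives
\begin{equation}\label{parts}
\begin{aligned}
|\Z(y)-\Z(x)|&=\Big|w(y)\big(\Y(y)-\Y(x)\big)-\int_x^y\big(\Y-\Y(x)\big)\dd w\Big|\\
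&\leq w(x)\max_{[x,y]}|\Y-\Y(x)|,
\end{aligned}
\end{equation}
so \(\Z\) is continuous. As limits of Riemann--Stieltjes sums, its increments over nonoverlapping intervals are independent centered Gaussian variables. The increment over \([x,y]\) has variance \(\int_x^yw^2\dd G=F(y)-F(x)\), as it does for \(\W\circ F\).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pointwise}]
Fix \(x\), and put \(u=G(x)\in(0,1)\) and \(m=w(x)\D\W(u)\). Let \(s\) be the slope of a supporting line of \(\M\W\) at \(u\). Since this line lies above \(\W\),
\begin{equation}\label{support}
\W(v)-\W(u)-s(v-u)\leq\D\W(u),\qquad v\in[0,1].
\end{equation}
Define two continuous functions of \(y\in[0,1]\) by
\begin{align*}
\rho(y)&=F(x)+f(x)(y-x)-F(y),\\
h(y)&=\Z(y)-\Z(x)-s\,w(x)g(x)(y-x).
\end{align*}
Concavity of \(F\) gives \(\rho\geq0\). If \(\rho(y)=0\), then \(F\) coincides with its tangent between \(x\) and \(y\), so \(f\), \(g\) and \(w\) equal their values at \(x\) throughout the open interval between these points. For such \(y\), therefore, \eqref{support} gives
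\[
h(y)=w(x)\big[\W(G(y))-\W(u)-s(G(y)-u)\big]\leq m.
\]
It follows that, for \(\varepsilon>0\), the function \(\rho\) is positive on the compact set \(\{h\geq m+\varepsilon\}\), and so is bounded away from zero there. Hence \(h-t\rho\leq m+\varepsilon\) on all of \([0,1]\) when \(t\) is large. But \(h-t\rho\) vanishes at \(x\) and differs from \(\Z+tF\) by an affine function, so
\begin{equation}\label{gap}
\D(\Z+tF)(x)=\M(h-t\rho)(x)\leq\max_{[0,1]}(h-t\rho).
\end{equation}
Let \(t\to\infty\) and then \(\varepsilon\downarrow0\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{limit} gives the existence of the weak limit and its form under uniformity. Suppose that \(p<\infty\). By Lemma \ref{copy}, the limit has the law of \(L_F(\Z)\). Since \(0\leq\D(\Z+tF)\leq\D\Z\) for \(t\geq0\), dominated convergence, Proposition \ref{pointwise} and \eqref{amgm} give
\[
L_F(\Z)^p\leq\int_0^1\big[(\D\W)(G(x))\big]^pg(x)\dd x=\Vert\D\W\Vert_p^p.
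\]

For \(p=\infty\), write \(F_n=U_n\circ F\) as before. Since \(\M U_n\) is concave and nondecreasing, \((\M U_n)\circ F\) is a concave majorant of \(F_n\). Thus \(\D F_n\leq(\D U_n)\circ F\), and
\begin{equation}\label{sup}
S_{n,\infty}\leq\sqrt n\,\Vert\D U_n\Vert_\infty.
\end{equation}
The right-hand side is the statistic under uniformity, and stochastic dominance passes to weak limits.
\end{proof}

The proof of the main result is now complete. For the supplement, we replace the compactness step by an estimate that does not depend on \(F\).

\begin{proof}[Proof of Theorem \ref{uniform}]
For \(p=\infty\), use \eqref{sup} and the portmanteau theorem. Let \(p<\infty\) and \(\beta=p/(p+2)\), keep the notation of the proof of Proposition \ref{pointwise}, and put \(N(y)=\int_x^y(w-w(x))\dd(\W\circ G)\). Since \(G(y)-u=g(x)(y-x)-\beta\rho(y)\) and \(\beta w\leq1\), inequality \eqref{support} gives
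\begin{equation}\label{everywhere}
h\leq m+N+|s|\rho\quad\text{on }[0,1].
\end{equation}
Since \(\min(u,1-u)\geq(1-\beta)\min(x,1-x)\), the slope satisfies
\[
|s|\leq\frac{2\Vert\W\Vert_\infty}{\min(u,1-u)}\leq\frac{(p+2)\Vert\W\Vert_\infty}{\min(x,1-x)}=:\sigma(x).
\]
Moving away from \(x\) in either direction, \(N\) is a Wiener process run on the clock \(\operatorname{Var}N(y)\). This clock is at most \(\rho(y)\), as we see by integrating
\[
(w-w(x))^2g\leq|w^2-w(x)^2|\,g=\frac{1-\beta}{g(x)}\,|f-f(x)|\leq|f-f(x)|.
\]
For \(a,b>0\), a Wiener process on the half-line meets the line \(r\mapsto ar+b\) with probability \(e^{-2ab}\) \citep{D1949}. Hence \(P(\max(N-t\rho/2)>\varepsilon)\leq2e^{-t\varepsilon}\) for \(t,\varepsilon>0\).

Let \(R_t(x)\) be the positive part of \(\D(\Z+tF)(x)-w(x)(\D\W)(G(x))\). By \eqref{gap} and \eqref{everywhere},
\[
P(R_t(x)>\varepsilon)\leq2e^{-t\varepsilon}+P(\sigma(x)>t/2).
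\]
This bound is free of \(F\) and tends to zero as \(t\to\infty\). Also \(R_t\leq2\Vert\Z\Vert_\infty\leq2\sqrt3\,\Vert\W\Vert_\infty\) by \eqref{basic} and \eqref{parts}. The Cauchy--Schwarz inequality therefore gives \(E[R_t(x)^p]\leq\varepsilon^p+C_pP(R_t(x)>\varepsilon)^{1/2}\), with \(C_p\) depending only on \(p\). Integrating over \(x\), and noting that \(\varepsilon\) is arbitrary, we obtain \(\sup_FE\Vert R_t\Vert_p^p\to0\) as \(t\to\infty\).

Finally, fix \(t,\varepsilon>0\). The event \(\{t_n\geq t,\ 2r_n\leq\varepsilon\}\) does not depend on \(F\) and has probability tending to one. On this event, \eqref{approx} gives \(S_{n,p}\leq\Vert\D(\W\circ F+tF)\Vert_p+\varepsilon\). The norm here has the law of \(\Vert\D(\Z+tF)\Vert_p\), which by \eqref{amgm} is at most \(\Vert\D\W\Vert_p+\Vert R_t\Vert_p\). Consequently
\[
\limsup_{n\to\infty}\,\sup_FP_F(S_{n,p}\geq c)\leq P(\Vert\D\W\Vert_p\geq c-2\varepsilon)+\sup_FP(\Vert R_t\Vert_p>\varepsilon).
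\]
Let \(t\to\infty\) and then \(\varepsilon\downarrow0\).
\end{proof}

\end{document}
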